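# Limits of Acceleration via Self-Repellent Random Walks: Non-Reversible Base Chains, Lower Bounds and a Non-Backtracking Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Doshi and Eun (2024) drive stochastic approximation with a self-repellent random walk (SRRW) and obtain an asymptotic covariance of order $O(1/\alpha^2)$ in the repellence $\alpha$. They need a reversible base chain, and they assume that the empirical measure stays away from the boundary of the simplex. We study how far this result extends, for fixed $\alpha$, a finite state space, and step sizes of order $n^{-a}$ for the walk and $n^{-b}$ for the optimizer, with $a,b\in(0,1]$.

Neither assumption is needed: the unmodified SRRW converges almost surely for every irreducible base chain. For smooth updates converging to a stable root, and $a>b/2$, we find the limiting covariance. We prove that no base chain and no such step sizes improve on the order $1/\alpha^2$ relative to the base chain. A two-node example shows that the condition $a>b/2$ is sharp.

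Finally, the extension stops at tokens that remember their last move. We construct a graph of maximum degree nine on which the non-backtracking walk with node-count repellence converges to its target with probability zero, for all large $\alpha$ and all $a<1$. Counting directed edges instead restores convergence.

## 1 Introduction

Consider minimizing $f(\theta)=\sum_{i\in\mathcal N}\mu_iF(\theta,i)$, where $\mu$ is a distribution on a finite set $\mathcal N$ of agents. Stochastic gradient descent (SGD) and its momentum variants are instances of the stochastic approximation (SA) recursion

$$\theta_n=\theta_{n-1}+\beta_nH(\theta_{n-1},X_n),\tag{1}$$

which seeks a root $\theta^*$ of $h(\theta)=\sum_i\mu_iH(\theta,i)$.

**Token Algorithms.** In decentralized learning, $X_n$ is the position of a token that carries the iterate through a network. The asymptotic error of (1) depends on how efficiently the token samples $\mu$. One way to improve it is to give up reversibility, for example by forbidding the token to backtrack (Hu et al., 2022).

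**Self-Repellent Random Walk.** A second way is due to Doshi et al. (2023). Given a base chain $P$ with stationary law $\mu$, let

$$K_{ij}[x]=\frac{P_{ij}w_j}{(Pw)_i},\qquad w_j=(x_j/\mu_j)^{-\alpha}.\tag{2}$$

The SA-SRRW algorithm of Hu et al. (2024) runs (1) with

$$X_n\sim K_{X_{n-1},\cdot}[x_{n-1}],\qquad x_n=x_{n-1}+\gamma_n(\delta_{X_n}-x_{n-1}),\tag{3}$$

where $\gamma_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-b}$. They take $a,b\in(1/2,1]$ and distinguish **case (i)** $a<b$, **case (ii)** $a=b$ and **case (iii)** $a>b$. For reversible $P$, the covariance of $\theta_n$ is $O(1/\alpha^2)$ in case (i) and is unaffected by $\alpha$ in case (iii). Case (ii) is left implicit and compared numerically.

**The Role of Reversibility.** These analyses rest on a closed formula for the stationary law $\pi[x]$ of $K[x]$, which requires detailed balance. Hu et al. (2025) regard reversibility as an inherent restriction of SRRW, and design a different sampler partly to avoid it. Stability of $x_n$ is assumed or enforced by truncation in all three papers. Hu et al. (2026) prove stability for another scheme, based on scores. Other penalties can leave the central limit scale altogether (Ding and Anantharam, 2026). Our results concern the kernel (2) at fixed $\alpha$.

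**Analysis Approach.** We use a potential that needs no formula for $\pi[x]$. It is suggested by the variational formula of Donsker and Varadhan (1975), and it plays the role of the duality gap in best-response dynamics (Hofbauer and Sorin, 2006). Our counterexample comes from a different idea: we reduce an eigenvalue problem for the non-backtracking walk to the sign of a determinant on the cycle space of the graph.

**Our Contributions.**

1. For every irreducible $P$ and every $a\in(0,1]$, we prove $x_n\to\mu$ almost surely, without truncation (Theorem 3.1).
2. For smooth $H$ and $a>b/2$, we derive a central limit theorem (CLT) on the event that $\theta_n$ converges to a stable root. One formula gives the covariance in all three cases (Theorem 3.2).
3. In that setting the gain over the base chain is at most of order $\alpha^2$, and case (i) attains this order. Case (ii) leaves a covariance of order at least $1/\alpha$ unless the base noise is degenerate (Theorem 3.3).
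4. We give two counterexamples. For $a\le b/2$, a bias that does not vanish as $\alpha\to\infty$ can destroy the gain (Proposition 4.1). For a non-backtracking token with node counts, large $\alpha$ and $a<1$, convergence itself can fail (Theorem 4.2).

## 2 Preliminaries and Model Setup

### 2.1 Basic Notations and Definitions

Let $\langle f,g\rangle=\sum_i\mu_if_ig_i$, and let $L_0$ be the space of functions with $\mu$-mean zero. A star denotes the adjoint, $A^{-*}=(A^{-1})^*$, and $\succeq$ is the Loewner order. Thus $P^*$ is the time reversal of $P$. On $L_0$, complexified when necessary, define

$$A=I-P^*,\qquad B=I-P^*P,\qquad M=A^{-1}B,\qquad \Sigma=A^{-1}BA^{-*}.$$

We have $0\preceq B\preceq I$, and irreducibility gives $\operatorname{Re}\langle v,Av\rangle>0$ for $v\neq0$. If $Mv=mv$, then $\langle v,Bv\rangle=m\langle v,Av\rangle$. Hence **every eigenvalue of $M$ has nonnegative real part**.

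The number $\langle f,\Sigma f\rangle$ is the asymptotic variance of $f$ under the base chain. Indeed, it equals $\|\hat f\|^2-\|P\hat f\|^2$, where $(I-P)\hat f=f$. For complex $\zeta$ with $I+\zeta M$ invertible, put

$$U(\zeta)=(I+\zeta M)^{-1}\,\Sigma\,(I+\zeta M)^{-*}.$$

Define $\mathcal H(\theta):L_0\to\mathbb R^d$ by $\mathcal H(\theta)f=\sum_i\mu_if_iH(\theta,i)$, and write $\mathcal H=\mathcal H(\theta^*)$. Let $\varepsilon_c=\frac12\mathbf 1_{\{c=1\}}$. The notation $\tilde O(n^{-s})$ means $O(n^{-s+\epsilon})$ almost surely for every $\epsilon>0$. Constants in pathwise bounds may be random.

### 2.2 Key Assumptions and Discussions

- **(A1)** $P$ is irreducible, $\alpha\ge0$ is fixed, $x_0$ is a probability vector with positive entries, and $a,b\in(0,1]$.
- **(A2)** Each $H(\cdot,i)$ is $C^2$, $h(\theta^*)=0$, and $J+\varepsilon_bI$ is Hurwitz, where $J=\nabla h(\theta^*)$.
- **(A3)** The event $\Omega^*=\{\theta_n\to\theta^*\}$ has positive probability.

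Assumption (A1) allows directed graphs and periodic chains. Assumption (A2) is the stability condition of Hu et al. (2024), together with the smoothness needed for a second-order expansion. As in that paper, the CLT is conditional on $\Omega^*$, so convexity is not required. Nothing is assumed about the path of $x_n$.

## 3 Asymptotic Analysis of SA-SRRW without Reversibility

**Almost Sure Convergence and CLT.** Our first result is global.

**Theorem 3.1.** *Under (A1), $x_n\to\mu$ almost surely. Suppose also that each $H(\cdot,i)$ is locally Lipschitz and that $\theta^*$ is globally asymptotically stable for $\dot\theta=h(\theta)$. Then $\theta_n\to\theta^*$ almost surely on $\{\sup_n\|\theta_n\|<\infty\}$.*

The first claim is proved in Appendix A, using the potential

$$\Psi(x)=\sum_ix_i\log\frac{(Pw)_i}{w_i}.\tag{4}$$

The second claim and the next theorem are proved in Appendix B.

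**Theorem 3.2.** *Assume (A1)–(A3) and $a>b/2$. Conditionally on $\Omega^*$, $\beta_n^{-1/2}(\theta_n-\theta^*)$ converges in law to $N(0,V(\alpha))$, where*

$$V(\alpha)=\frac1{2\pi}\int_{\mathbb R}(sI-J)^{-1}\,\mathcal H\,U\big(\alpha G(s)\big)\,\mathcal H^*\,(sI-J)^{-*}\,d\omega,\qquad s=\mathrm i\omega-\varepsilon_b.\tag{5}$$

*Here $G(s)=1$ in case (i), $G(s)=1/(1+s)$ in case (ii), and $G(s)=0$ in case (iii).*

For reversible $P$ we have $M=I+P$. On an eigenfunction with eigenvalue $\lambda$, the operator $U(\alpha)$ then acts as

$$\frac{1+\lambda}{(1-\lambda)(1+\alpha(1+\lambda))^2},\tag{6}$$

which recovers the formula of Hu et al. (2024).

**Covariance Ordering and Lower Bounds.** Let $V_{\rm base}$ and $V_{\rm iid}$ be given by (5) with $U$ replaced by $\Sigma$ and by $I$. They are the covariances of (1) under the base chain and under independent sampling. Put $\bar\alpha=2\alpha$ if $a=b=1$, and $\bar\alpha=\alpha$ otherwise. We exclude deterministic cycles, for which $B=0$ and $V(\alpha)=0$.

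**Theorem 3.3.** *In the setting of Theorem 3.2, there are $\tau,\tau'>0$, depending only on $P$, such that the following hold.*

*(a) In all three cases, $V(\alpha)\succeq V_{\rm base}/(1+\tau\bar\alpha)^2$. If $\Sigma\succeq\kappa^{-2}I$ for some $\kappa>0$, then also*

$$V(\alpha)\succeq\frac{V_{\rm iid}}{(\kappa+\bar\alpha)^2}.\tag{7}$$

*If $P_{ii}\ge p>0$ for all $i$, one may take $\kappa^2=(1-p)/p$.*

*(b) In case (i), $V(\alpha)$ is nonincreasing in $\alpha$, and $V(\alpha)\preceq V_{\rm base}/(1+\tau'\alpha)^2$.*

*(c) In case (ii), $\liminf_{\alpha\to\infty}\alpha\,v^TV(\alpha)v\ge v^T\mathcal H\Sigma\mathcal H^*v/(\pi\tau)$ for every $v\in\mathbb R^d$. In case (iii), $V(\alpha)=V_{\rm base}$.*

The proof is in Appendix C. In particular, no chain with holding probabilities at least $1/2$, on any directed graph, goes below $V_{\rm iid}/(1+\bar\alpha)^2$.

The bound (7) is sharp. For $P=\mathbf 1\mu^T$ we have $M=\Sigma=I$, and case (i) gives equality with $\kappa=1$.

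The factor two in $\bar\alpha$ is also necessary. Take the same $P$, with $d=1$, $J=-r$ and $a=b=1$. Then $V(\alpha)/V_{\rm iid}$ is the mean of $|1+\alpha/(\frac12+\mathrm i\omega)|^{-2}$ under a centered Cauchy law of scale $r-\frac12$. This tends to $(1+2\alpha)^{-2}$ as $r\downarrow\frac12$. So case (ii) can beat case (i) at a given $\alpha$, although its order in $\alpha$ is worse.

## 4 Examples

**A Gain from Non-Reversibility.** Take the ring $\mathbb Z_N$ with $N\ge9$, uniform $\mu$, and case (i) with $a>b/2$. Let $H(\theta,i)=f_i-\theta$, where $f_i=\sqrt2\cos(2\pi i/N)$.

Every reversible nearest-neighbor chain has $\langle f,(I-P)f\rangle\le4\pi^2/N^2$. At least half of the spectral mass of $f$ therefore lies where $1-\lambda\le8\pi^2/N^2<1$. By (6),

$$V(\alpha)/V_{\rm iid}\ge\frac{N^2}{16\pi^2(1+2\alpha)^2}.$$

Now let $P$ stay put or step clockwise with equal probability. Then $B=AA^*=(A+A^*)/2$, so $\Sigma=I$ and $M=A^*$. This gives

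$$V(\alpha)/V_{\rm iid}=\frac1{1+\alpha(\alpha+2)\sin^2(\pi/N)}.$$

At fixed $\alpha$, this beats every reversible base chain on the ring by a factor of order $N^2$.

**Forgetting Too Quickly.** The condition $a>b/2$ cannot be relaxed.

**Proposition 4.1.** *Let $\mathcal N=\{1,2\}$, $\mu=(p,1-p)$, $P=\mathbf 1\mu^T$ and $H(\theta,i)=\mathbf 1_{\{i=1\}}-\theta$. For $0<a\le b/2$, put*

$$m=\frac{\alpha(1-2p)}{4(1+\alpha)(1-a\mathbf 1_{\{b=1\}})}.$$

*If $a<b/2$, then $(\theta_n-p)/\gamma_n\to m$ in probability. If $a=b/2$, then $\beta_n^{-1/2}(\theta_n-p)$ converges in law to $N(m,V_{\rm iid}/(1+\alpha)^2)$.*

The proof is in Appendix D. When $p\ne1/2$ and $a<b/2$, every $\alpha>0$ gives a slower rate than $\alpha=0$.

**Non-Backtracking Tokens.** Let $\mathcal G$ be a connected simple graph that has degrees $d_j\ge2$ and is not a cycle. The non-backtracking walk is an irreducible chain on directed edges (Glover and Kempton, 2021). Its stationary law is uniform, with node marginal $\nu_j\propto d_j$.

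If we keep one count per directed edge, the results of Section 3 apply to this chain. It is more economical to keep one count per node. The token that arrived at $j$ from $i$ then chooses a neighbor $k\ne i$ with probability proportional to $(x_k/\nu_k)^{-\alpha}$, where $x_n$ is the node measure in (3). This version can fail.

**Theorem 4.2.** *There are a graph $\mathcal G$ with degrees in $\{2,3,4,9\}$ and a finite $\alpha_0$ with the following property. For all $\alpha>\alpha_0$, all $a\in(0,1)$, and every initial edge and positive $x_0$, the non-backtracking walk with node counts satisfies*

$$\mathbb P(x_n\to\nu)=0.$$

*In particular, with $b=a$, SGD on $\sum_j\nu_j\frac12\|\theta-\delta_j\|^2$ converges to the minimizer $\nu$ with probability zero.*

The construction is in Appendix E. It produces a pattern of node weights to which the occupation frequencies respond with the opposite sign. Along that pattern, repellence acts as positive feedback.

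## 5 Conclusion

For $b/2<a<b$, the $1/\alpha^2$ acceleration holds for every irreducible base chain, and its order cannot be improved within SA-SRRW with $a>b/2$. It can be lost when the walk forgets faster, and convergence can be lost when the counts record only part of the token's state. All our results are asymptotic. We have not estimated $\alpha_0$ in Theorem 4.2, or determined the behavior of $\theta_n$ in that example when $a<b$.

## References

- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges ? *Ann. Inst. H. Poincaré Probab. Statist.* 32, 1996.
- Q. Ding and V. Anantharam. True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532, 2026.
- M. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1975.
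- V. Doshi, J. Hu and D. Y. Eun. Self-repellent random walks on general graphs. *ICML*, 2023. arXiv:2305.05097.
- G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.* 19, 2015.
- C. Glover and M. Kempton. Some spectral properties of the non-backtracking matrix of a graph. *Linear Algebra Appl.* 618, 2021.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- J. Hofbauer and S. Sorin. Best response dynamics for continuous zero-sum games. *Discrete Contin. Dyn. Syst. B* 6, 2006.
- J. Hu, V. Doshi and D. Y. Eun. Efficiency ordering of stochastic gradient descent. *NeurIPS*, 2022.
- J. Hu, V. Doshi and D. Y. Eun. Accelerating distributed stochastic optimization via self-repellent random walks. *ICLR*, 2024. arXiv:2401.09665.
- J. Hu, Y.-T. Ma and D. Y. Eun. Beyond self-repellent kernels: history-driven target towards efficient nonlinear MCMC on general graphs. *ICML*, 2025. arXiv:2505.18300.
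- J. Hu, L. Chen, G. Kim, J. Choi, B. Han and D. Y. Eun. Score-repellent Monte Carlo. arXiv:2604.22948, 2026.
- L. Le Goff and O. Raimond. Vertex reinforced non-backtracking random walks: an example of path formation. *Electron. J. Probab.* 23, 2018.
- A. Mokkadem and M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.* 16, 2006.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

## Appendix A. Proof of Convergence of the SRRW Iterates

We use limit paths, as in the ODE method (Benaïm, 1999), but allow them to meet the boundary of the simplex. Assume $\alpha>0$. For $\alpha=0$, Step 1 gives $\pi=\mu$ directly, and (8) finishes the proof.

**Step 1: Limit paths.** Put $t_n=\sum_{k=1}^n\gamma_k$, and let $\bar x$ be the piecewise linear path with $\bar x(t_n)=x_n$. On $[t_{n-1},t_n)$ set

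$$\bar F_{ij}=\mathbf 1_{\{X_{n-1}=i,\,X_n=j\}},\qquad \bar K=K[x_{n-1}].$$

The successive values of $\bar F_{ij}-\bar K_{ij}\sum_k\bar F_{ik}$ are martingale differences bounded by one. The squared step sizes in a window $[t_n,t_n+T]$ sum to at most $T\gamma_n$. The maximal Azuma inequality bounds the probability of a deviation $\epsilon$ in this window by $2\exp(-\epsilon^2/(2T\gamma_n))$, which is summable.

Almost surely, therefore, the time shifts of this bounded function tend to zero weak-* in $L^\infty$. The same holds for $\sum_k\bar F_{ik}-\sum_k\bar F_{ki}$, by summation by parts. Fix a sample point with these properties.

Every sequence $s_m\to\infty$ has a subsequence along which $\bar x(s_m+\cdot)\to x$ locally uniformly on $\mathbb R$ and $\bar F(s_m+\cdot)\to F$ weak-*. Call $x$ a *limit path*. For almost every $t$, $F(t)$ is a probability on the edges of $P$ whose two marginals equal the same vector $\pi(t)$, and $\dot x=\pi-x$. Since $x$ is bounded,

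$$x(t)=\int_{-\infty}^te^{s-t}\pi(s)\,ds.\tag{8}$$

Moreover, $F_{ij}(t)=\pi_i(t)\lim_m\bar K_{ij}(s_m+t)$ for almost every $t$ at which this limit exists. Thus, for almost every $t$:

- If all out-neighbors $k$ of $i$ have $x_k>0$, then $F_{ij}=\pi_iK_{ij}[x]$.
- If some out-neighbor $k$ has $x_k=0$, then $F_{ij}=0$ whenever $x_j>0$. This follows from $K_{ij}\le P_{ij}w_j/(P_{ik}w_k)$.

**Step 2: Limit paths are interior at almost every time.** Take $t$ at which these relations hold, and let $Z=\{k:x_k(t)=0\}$. For $k\in Z$, the function $x_k$ has a minimum at $t$, so $\pi_k=\dot x_k=0$.

Suppose $\pi_i>0$. If $i$ had an out-neighbor in $Z$, all its flow would enter $Z$, contradicting $\pi(Z)=0$. Hence $\pi_j\ge\pi_iK_{ij}[x]>0$ for every out-neighbor $j$. By irreducibility, $\pi$ has full support. So $Z$ is empty and $\pi(t)=\pi[x(t)]$.

The set of limit paths is compact and shift invariant. The continuous functional $\max_{0\le t\le1}\min_ix_i(t)$ is positive on it, hence at least some $\delta>0$. Every limit path therefore visits $\{\min_ix_i\ge\delta\}$ in every unit interval.

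**Step 3: The potential.** At interior times, $x$ solves the smooth equation $\dot x=\pi[x]-x$. For interior times $s,t$, write $K(t)=K[x(t)]$ and define

$$\ell(s,t)=\sum_i\pi_i(s)\log\frac{w_i(t)}{(Pw(t))_i}=\sum_{i,j}F_{ij}(s)\log\frac{K_{ij}(t)}{P_{ij}}.$$

The two sums agree because $F(s)$ has equal marginals. In particular, $\ell(t,t)\ge0$.

The derivative of (4) in $\log w_j$ is $(xK)_j-x_j$, and $\frac d{dt}\log w_j=-\alpha(\pi_j/x_j-1)$. Consequently,

$$\frac d{dt}\Psi(x(t))=-\Psi(x(t))-\ell(t,t)-\alpha\Big(\sum_{i,j}F_{ij}\frac{x_i/\pi_i}{x_j/\pi_j}-1\Big).$$

The logarithm of the last ratio has $F$-mean zero, again because the marginals agree. Jensen's inequality gives

$$\frac d{dt}\Psi(x(t))\le-\Psi(x(t))-\ell(t,t).\tag{9}$$

Next, $\Psi\to\infty$ at the boundary. Indeed,

$$\Psi(x)=\sum_ix_i\log(Pw)_i+\alpha\,\mathrm{KL}(x\|\mu),$$

and all terms are bounded below because $w_j\ge\mu_j^\alpha$. At any boundary point there is an edge $i\to k$ with $x_i>0=x_k$, and the $i$th term diverges there.

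By Step 2 and (9), each limit path stays, for all $t\in\mathbb R$, in a compact subset of the interior.

**Step 4: Limit paths are equilibria.** Integrating (9) from $-\infty$ gives

$$\Psi(x(t))\le-\int_{-\infty}^te^{s-t}\ell(s,s)\,ds.$$

Substituting (8) into (4) gives $\Psi(x(t))=-\int_{-\infty}^te^{s-t}\ell(s,t)\,ds$. Subtracting,

$$\int_{-\infty}^te^{s-t}\sum_i\pi_i(s)\,\mathrm{KL}\big(K_{i\cdot}(s)\,\|\,K_{i\cdot}(t)\big)\,ds\le0.$$

Thus $K(s)=K(t)$ for $s\le t$. So $\pi$ is constant, and (8) shows that $x=\pi[x]$.

**Step 5: The equilibrium is unique.** Put $z=x/\mu$. Reweighting by the decreasing function $z^{-\alpha}$ cannot increase the mean of $z$, so $Kz\le Pz$. Since $xK=x$,

$$\langle z,z\rangle=\sum_ix_i(Kz)_i\le\langle z,Pz\rangle.$$

Hence $\sum_{i,j}\mu_iP_{ij}(z_i-z_j)^2=0$, and $x=\mu$. Every limit path is identically $\mu$, so $x_n\to\mu$. ∎

## Appendix B. Convergence of the SA Iterates and Proof of Theorem 3.2

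The local analysis uses the Poisson equation and elimination of the fast variable, as in Mokkadem and Pelletier (2006), Fort (2015) and Hu et al. (2024). We give the details because our step sizes need not be square summable.

### B.1 Decomposition of the Noise

Put $y_n=x_n/\mu-1$ and $e_i=\delta_i/\mu-1$, with coordinatewise division. Both lie in $L_0$. For $x=\mu(1+y)$,

$$K_{ij}[x]=P_{ij}\big(1-\alpha y_j+\alpha(Py)_i\big)+O(\|y\|^2).$$

Let $p(x)=\pi[x]/\mu-1$. Stationarity gives $Ap(x)=-\alpha By+O(\|y\|^2)$.

The Poisson equation $\hat e_x(i)-(K[x]\hat e_x)(i)=e_i-p(x)$ has a solution smooth in $x$, obtained by inverting $I-K[x]+\mathbf 1\pi[x]^T$. Set

$$g_n=(K[x_n]\hat e_{x_n})(X_n),\qquad \xi_n=\hat e_{x_{n-1}}(X_n)-g_{n-1}.$$

Replace $\xi_n$ and $g_{n-1}$ by zero whenever $x_{n-1}$ lies outside a fixed small neighborhood of $\mu$. By Appendix A, this changes only finitely many terms. Then $\xi_n$ is a uniformly bounded martingale difference, $g_n$ is bounded, and

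$$e_{X_n}=-\alpha My_{n-1}+\xi_n+g_{n-1}-g_n+O(\gamma_n+\|y_{n-1}\|^2).\tag{10}$$

The conditional covariance of $\xi_n$ is $\Gamma(X_{n-1})+o(1)$ for a function $\Gamma$ with $\sum_i\mu_i\Gamma(i)=\Sigma$.

This completes the proof of Theorem 3.1, as follows. By (10) and the Azuma argument of Step 1, the shifts of $e_{X_n}$ tend to zero weak-* on the clock $\sum_k\beta_k$. Also,

$$H(\theta,i)=h(\theta)+\mathcal H(\theta)e_i.\tag{11}$$

Hence every limit path of a bounded sequence $\theta_n$ is a bounded solution of $\dot\theta=h(\theta)$ on $\mathbb R$. Global asymptotic stability is uniform on compact sets, so this solution is identically $\theta^*$. ∎

### B.2 Linear Recursions

Let $\eta_n=(n+1)^{-c}$ with $c\in(0,1]$, and let $Q+\varepsilon_cI$ be Hurwitz. In the recursion $Y_n=(I+\eta_nQ)Y_{n-1}+\eta_nf_n$, the input $f$ *contributes* $\sum_{k\le n}W_{nk}f_k$, where

$$W_{nk}=\eta_k\prod_{l=k+1}^n(I+\eta_lQ).$$

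The product has norm at most $C\exp(-r\sum_{l=k+1}^n\eta_l)$ for some $r>\varepsilon_c$ (Fort, 2015, Lemma 5.8). For $c=1$ this is $O((k/n)^r)$. For $c<1$, the terms with $k\le n/2$ are smaller than every power of $n$. Summation gives, for some $\delta\in(0,c/2)$,

$$\sum_k\|W_{nk}\|k^{-s}=O(n^{-s})\quad(0\le s\le c/2+\delta),\qquad\sum_k\|W_{nk}\|^2=O(\eta_n).\tag{12}$$

Since $\|W_{n,k+1}-W_{nk}\|\le C\eta_k\|W_{n,k+1}\|$, we also have

$$\max_k\|W_{nk}\|+\sum_{k<n}\|W_{n,k+1}-W_{nk}\|=o(\eta_n^{1/2}).\tag{13}$$

The initial condition likewise contributes $o(\eta_n^{1/2})$. Call an input *negligible* if it has the form $u_n-u_{n-1}+O(n^{-c/2-\epsilon})$ with $u_n=O(n^{c/2-\epsilon})$, for some $\epsilon>0$.

**Lemma B.1.**

1. *A negligible input contributes $o(\eta_n^{1/2})$.*
2. *Uniformly bounded martingale differences contribute $\tilde O(\eta_n^{1/2})$. If their second moments tend to zero, they contribute $o_{\mathbb P}(\eta_n^{1/2})$.*
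3. *Suppose $Y$ is bounded, $0\le s\le c/2$, and $Y_n=O(n^{-s})+\sum_kW_{nk}f_k$ with $f_k=o(\|Y_{k-1}\|)$. Then $Y_n=O(n^{-s})$.*
4. *For a fixed linear map $L$, the sum $\eta_n^{-1/2}\sum_kW_{nk}L\xi_k$ converges in law to $N(0,V)$, also conditionally on any event of positive probability. Here*

$$(Q+\varepsilon_cI)V+V(Q+\varepsilon_cI)^*+L\Sigma L^*=0.$$

*Proof.* Part 1 follows from summation by parts and (12). Part 2 follows from Azuma's inequality and orthogonality of martingale differences, using (12) and (13).

For part 3, let $S_m=\sup_n(n\wedge m)^s\|Y_n\|<\infty$. Since $(k\wedge m)^{-s}\le k^{-s}+m^{-s}$, (12) gives $S_m\le C_\epsilon+C\epsilon S_m$ for every $\epsilon>0$. The constants do not depend on $m$. Take $\epsilon$ small and let $m\to\infty$.

For part 4, note that $\Gamma(i)-\Sigma$ is a linear function of $e_i$. By (10), the conditional covariance of $\xi_{k+1}$ therefore differs from $\Sigma$ by three terms: a bounded martingale difference, an increment of a bounded sequence, and $o(1)$. The weights $\eta_n^{-1}W_{nk}\otimes W_{nk}$ have bounded total mass. By (13), their maximum and total variation tend to zero. So all three terms average to zero in probability.

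The remaining sum $V_n=\eta_n^{-1}\sum_kW_{nk}L\Sigma L^*W_{nk}^*$ satisfies

$$V_n=(1+2\varepsilon_c\eta_n+o(\eta_n))(I+\eta_nQ)V_{n-1}(I+\eta_nQ)^*+\eta_nL\Sigma L^*.$$

This stable linear recursion converges to $V$.

Finally we use the martingale CLT (Hall and Heyde, 1980, Corollary 3.1). For a martingale array on a common filtration, with increments tending uniformly to zero and conditional variance converging in probability to a constant, it gives stable convergence to the centered normal law of that variance. Stability permits the conditioning. ∎

### B.3 Proof of Theorem 3.2

Let $R=I+\alpha M$. Its eigenvalues have real part at least one. By (3) and (10),

$$y_n=(I-\gamma_nR)y_{n-1}+\gamma_n\big[\xi_n+g_{n-1}-g_n+O(\gamma_n+\|y_{n-1}\|^2)\big].\tag{14}$$

Since $y_n\to0$, parts 1–3 of Lemma B.1 give $y_n=\tilde O(n^{-a/2})$.

Work on $\Omega^*$, put $\Delta_n=\theta_n-\theta^*$, and use the lemma with $c=b$ from now on. Insert (10) into (11). The term $\mathcal H(\theta_{n-1})(g_{n-1}-g_n)$ is negligible because $\theta_n-\theta_{n-1}=O(\beta_n)$. The martingale difference $\mathcal H(\theta_{n-1})\xi_n$ becomes uniformly bounded if we set it to zero when $\|\Delta_{n-1}\|>1$. Parts 1–3 give $\Delta_n=\tilde O(n^{-\min(a,b)/2})$.

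All quadratic remainders, and the $O(\gamma_n)$ term, are now $\tilde O(n^{-\min(a,b)})$. They are negligible because $a>b/2$.

Multiply $(\mathcal H(\theta_{n-1})-\mathcal H)\xi_n$ by the indicator of $\|\Delta_{n-1}\|\le n^{-\min(a,b)/4}$. This changes finitely many terms on $\Omega^*$, and part 2 applies to the result. Up to inputs contributing $o_{\mathbb P}(\beta_n^{1/2})$, we obtain

$$\Delta_n=(I+\beta_nJ)\Delta_{n-1}+\beta_n\mathcal H(\xi_n-\alpha My_{n-1}).$$

*Case (i).* Put $D_n=(y_n-y_{n-1})/\gamma_n$. It is the increment of $y_n/\gamma_n=\tilde O(n^{a/2})$, plus $\tilde O(n^{a/2-1})$. As $a<b\le1$, it is negligible. By (14), $Ry_{n-1}-\xi_n$ is negligible too. The input thus reduces to $\mathcal H(I-\alpha MR^{-1})\xi_n=\mathcal HR^{-1}\xi_n$.

*Case (ii).* Apply the lemma to the pair $(\Delta_n,y_n)$, with

$$Q=\begin{pmatrix}J&-\alpha\mathcal HM\\0&-R\end{pmatrix},\qquad L=\begin{pmatrix}\mathcal H\\I\end{pmatrix}.$$

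The first block of $(sI-Q)^{-1}L$ is $(sI-J)^{-1}\mathcal H\big(I+\frac{\alpha}{1+s}M\big)^{-1}$.

*Case (iii).* Here $y_{n-1}$ is itself negligible, so the input reduces to $\mathcal H\xi_n$.

Part 4 gives the CLT in each case. By Parseval's identity, the solution of its Lyapunov equation is

$$\frac1{2\pi}\int(sI-Q)^{-1}L\Sigma L^*(sI-Q)^{-*}\,d\omega,\qquad s=\mathrm i\omega-\varepsilon_b.$$

This yields (5). ∎

## Appendix C. Proof of Theorem 3.3

Let $S=B^{1/2}$, $T=SA^{-1}S$ and $\tau=\|T\|$. The identity $(I+\zeta M)A^{-1}S=A^{-1}S(I+\zeta T)$ gives

$$U(\zeta)=A^{-1}S\,\big[(I+\zeta T)^*(I+\zeta T)\big]^{-1}SA^{-*}.\tag{15}$$

**(a)** By (15), $U(\zeta)\succeq\Sigma/(1+\tau|\zeta|)^2$.

If $\Sigma\succeq\kappa^{-2}I$, then $S$ is invertible and $\|S^{-1}A\|\le\kappa$. In that case,

$$U(\zeta)^{-1}=(S^{-1}A+\zeta S)^*(S^{-1}A+\zeta S)\preceq(\kappa+|\zeta|)^2I.$$

Insert these two bounds into (5), and use $\alpha|G(s)|\le\bar\alpha$.

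For the last claim, write $P=pI+(1-p)P'$, where $P'$ is a Markov kernel preserving $\mu$. Then

$$\|f\|^2-\|Pf\|^2\ge p(1-p)\|f-P'f\|^2=\tfrac p{1-p}\|(I-P)f\|^2.$$

This says that $\Sigma\succeq\frac p{1-p}I$.

**(b)** We have $\operatorname{Re}\langle v,Tv\rangle=\operatorname{Re}\langle Sv,A^{-1}Sv\rangle\ge0$. Hence $I+\alpha(T+T^*)+\alpha^2T^*T$ is nondecreasing in $\alpha$, and (15) gives monotonicity.

The range of $S$ is invariant under $T$ and $T^*$. On it, $\operatorname{Re}\langle v,Tv\rangle\ge\tau'\|v\|^2$ for some $\tau'>0$. So $\|(I+\alpha T^*)^{-1}v\|\le\|v\|/(1+\tau'\alpha)$ there, and $U(\alpha)\preceq\Sigma/(1+\tau'\alpha)^2$.

**(c)** In case (ii), use $U(\zeta)\succeq\Sigma/(1+\tau|\zeta|)^2$ in (5), with $\zeta=\alpha/(1+s)$. Substitute $\omega=\alpha t$. Fatou's lemma gives

$$\liminf_{\alpha\to\infty}\alpha\,v^TV(\alpha)v\ge\frac{v^T\mathcal H\Sigma\mathcal H^*v}{2\pi}\int_{\mathbb R}\frac{dt}{(|t|+\tau)^2}=\frac{v^T\mathcal H\Sigma\mathcal H^*v}{\pi\tau}.$$

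Case (iii) follows from $U(0)=\Sigma$. ∎

## Appendix D. Proof of Proposition 4.1

Put $q=1-p$, $z_n=x_n(1)-p$ and $I_n=\mathbf 1_{\{X_n=1\}}-p$. The bound derived from (14) holds for every $a$, so $z_n=\tilde O(\gamma_n^{1/2})$.

Given $x(1)=p+z$, the log-odds of choosing node 1 are $(1+\alpha)\operatorname{logit}p-\alpha\operatorname{logit}(p+z)$. Taylor expansion gives

$$I_n=\xi_n-\alpha z_{n-1}+\frac{\alpha(1+\alpha)(q-p)}{2pq}z_{n-1}^2+\tilde O(\gamma_n^{3/2}),$$

where $\xi_n=I_n-\mathbb E[I_n\mid\mathcal F_{n-1}]$.

As in case (i) above, $I_n-z_{n-1}=(z_n-z_{n-1})/\gamma_n$ is negligible for $c=b$. Squaring the recursion for $z_n$ gives

$$\frac{z_n^2-z_{n-1}^2}{\gamma_n}=-2(1+\alpha)z_{n-1}^2+pq\,\gamma_n+\xi_n'+\tilde O(\gamma_n^{3/2}).$$

Here $\xi_n'$ is a martingale difference with $|\xi'_n|\le C(|z_{n-1}|+\gamma_n)$. The left side is the increment of $z_n^2/\gamma_n=\tilde O(1)$, plus $\tilde O(n^{-1})$, so it is negligible as well.

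Eliminate $z_{n-1}$ and $z_{n-1}^2$ from these relations. Since $\beta_n^{1/2}\le\gamma_n$, Lemma B.1 and (12) show that

$$I_n=\frac{\xi_n}{1+\alpha}+\frac{\alpha(q-p)}{4(1+\alpha)}\gamma_n$$

up to inputs contributing $o_{\mathbb P}(\gamma_n)$.

Now $\theta_n-p$ solves the linear recursion with $Q=-1$ and input $I_n$. The input $\gamma_n$ contributes $(1+o(1))\gamma_n/(1-a\mathbf 1_{\{b=1\}})$. Part 4 of Lemma B.1 handles $\xi_n$, and both claims follow. ∎

## Appendix E. Proof of Theorem 4.2

Non-backtracking walks with vertex *attraction* were studied by Le Goff and Raimond (2018). Here we show that repulsion can also make the target unstable.

### E.1 Linear Response

Give node $k$ the weight $e^{\epsilon u_k}$. Write the stationary law on directed edges as the uniform law times $1+\epsilon q_{jk}+O(\epsilon^2)$. The relative change at node $j$ is

$$(\Lambda u)_j=\bar q_j=d_j^{-1}\sum_{i\sim j}q_{ij}.$$

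By the expansion in Appendix B.1, $\Lambda$ is the compression of the edge chain's operator $M$ to functions of the current node. It kills constants, and its values have $\nu$-mean zero.

Let $\bar u_j$ be the mean of $u$ over the neighbors of $j$. The linearized stationarity equation is

$$q_{jk}=\frac1{d_j-1}\sum_{i\sim j,\ i\ne k}\Big(q_{ij}+u_k-\frac{d_j\bar u_j-u_i}{d_j-1}\Big).$$

By irreducibility, it determines $q$ up to an additive constant. Put

$$c_j=\frac{d_j-2}{d_j-1},\qquad\rho_j=1-\frac1{d_j}.$$

Split $q=\psi+\chi$, with $\psi_{jk}=\psi_{kj}$ and $\chi_{jk}=-\chi_{kj}$. Multiplying the equation by $\rho_j$ and rearranging gives

$$\psi_{jk}=\bar q_j+c_j(u_k-\bar u_j-\rho_j\chi_{jk}).\tag{16}$$

A *flow* is a function with $\varphi_{jk}=-\varphi_{kj}$. Write $\bar\varphi_j=d_j^{-1}\sum_{k\sim j}\varphi_{jk}$. A flow is a *circulation* if $\bar\varphi=0$. We use the inner product $(\varphi,\varphi')=\sum_{\{j,k\}}\varphi_{jk}\varphi'_{jk}$, summed over undirected edges. The flows orthogonal to all circulations are the gradients $\varphi_{jk}=u_k-u_j$. Define

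$$(\mathcal L\varphi)_{jk}=c_j(\varphi_{jk}-\bar\varphi_j)-c_k(\varphi_{kj}-\bar\varphi_k),\qquad(\mathcal D\chi)_{jk}=(c_j\rho_j+c_k\rho_k)\chi_{jk}.$$

The operator $\mathcal L$ is self-adjoint, and $(\varphi,\mathcal L\varphi)=\sum_jc_j\sum_{k\sim j}(\varphi_{jk}-\bar\varphi_j)^2$.

Suppose that the gradient $\varphi$ of a nonconstant function $u$, and a circulation $\chi$, satisfy

$$(\lambda I+\mathcal L)\varphi=\mathcal D\chi\qquad\text{for some }\lambda>0.\tag{17}$$

Center $u$ under $\nu$, and define $\psi$ by (16) with $\bar q=-\lambda u$. Equation (17) says exactly that $\psi_{jk}=\psi_{kj}$. Averaging (16) over $k$ confirms that $q=\psi+\chi$ has node means $-\lambda u$. Hence **(17) implies $\Lambda u=-\lambda u$**.

### E.2 The Graph

Let $\ell$ be a large even integer. Build $\mathcal G$ in four steps.

1. Take a path $v_0,v_1,\dots,v_{3\ell+1}$.
2. Add three *links*, each a path of length two through a new vertex. They join $v_0$ to $v_{2\ell+1}$, $v_0$ to $v_{3\ell}$, and $v_\ell$ to $v_{3\ell+1}$.
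3. Add a mirror copy of this graph, with path vertices $v'_t$, and add the edge $v_0v'_0$.
4. For each $t\ge1$, join $v_t$ to $v'_t$ by *rungs*, again paths of length two through new vertices, until $v_t$ has the degree in the table.

| Position | $t$ even | $t$ odd |
|---|---|---|
| $1\le t\le\ell$ | 3 | 9 |
| $\ell<t\le2\ell$ | 9 | 3 |
| $2\ell<t\le3\ell+1$ | 3 | 9 |

The vertices $v_0,v_0'$ have degree four, and all midpoints have degree two. Every edge has an endpoint of degree at least three, so $\mathcal D$ is positive definite.

We restrict attention to flows invariant under the mirror map. Both $\mathcal L$ and $\mathcal D$ preserve this space, and its flows vanish on $v_0v'_0$.

The operator $\mathcal L$ is positive definite on this space. Indeed, if $(\varphi,\mathcal L\varphi)=0$, then all outflows at $v_t$ have a common value $m_t$. We have $m_0=0$ and $m_{t+1}=-m_t$, so $\varphi=0$.

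Invariant circulations also vanish on the rungs. They have a basis $\chi^1,\chi^2,\chi^3$, one element for each link in the order listed. The circulation $\chi^r$ sends one unit forward along the path and back through link $r$, in both copies. For $\lambda\ge0$, define the $3\times3$ matrix

$$Z_{rs}(\lambda)=\big(\chi^r,(\lambda I+\mathcal L)^{-1}\mathcal D\chi^s\big).$$

**Lemma E.1.** *For all sufficiently large even $\ell$, $\det Z(0)<0$.*

*Proof.* Let $\chi$ be a basis circulation. Write $\chi_t=\chi_{v_tv_{t+1}}$ and $\rho_t=\rho_{v_t}$. Define

$$m_0=0,\qquad m_t+m_{t+1}=(\rho_{t+1}-\rho_t)\chi_t,\qquad\varphi_{v_tk}=m_t+\rho_t\chi_{v_tk}\quad(k\sim v_t).$$

The recursion makes $\varphi$ antisymmetric on the path edges, so $\varphi$ extends to an invariant flow. Since $\bar\varphi_{v_t}=m_t$, and $c_j=0$ at the midpoints, we have $\mathcal L\varphi=\mathcal D\chi$.

Let $\Phi_t=m_t+\sum_{s<t}\varphi_{v_sv_{s+1}}$. For a link joining $v_p$ to $v_q$ with $p<q$, the sum of $\varphi$ around its cycle is $\Phi_q-\Phi_p+O(1)$, uniformly in $\ell$. The definitions give

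$$\Phi_0=0,\qquad\Phi_1=\rho_1\chi_0,\qquad\Phi_{t+2}-\Phi_t=\rho_t\chi_t+\rho_{t+2}\chi_{t+1}.$$

So $\Phi$ at even positions involves only the degrees at even positions, and likewise for odd positions.

Apart from a bounded number of edges, $\chi_t$ takes constant values $I_1,I_2,I_3$ on the three thirds of the path. We have $\rho=6/9$ at degree three and $\rho=8/9$ at degree nine. Up to $O(1)$, the three cycle sums are therefore

$$\begin{aligned}\Phi_{2\ell+1}-\Phi_0&=\tfrac{2\ell}9(4I_1+3I_2),\\ \Phi_{3\ell}-\Phi_0&=\tfrac{2\ell}9(3I_1+4I_2+3I_3),\\ \Phi_{3\ell+1}-\Phi_\ell&=\tfrac{2\ell}9(I_1+3I_2+4I_3).\end{aligned}$$

For $\chi^1,\chi^2,\chi^3$, the triples $(I_1,I_2,I_3)$ are $(1,1,0)$, $(1,1,1)$ and $(0,1,1)$. Counting both copies,

$$Z(0)=\frac{4\ell}9\begin{pmatrix}4&3&0\\3&4&3\\1&3&4\end{pmatrix}\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}+O(1).$$

The two matrices have determinants $1$ and $-1$. Thus $\det Z(0)=-(4\ell/9)^3+O(\ell^2)$. ∎

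Fix such an $\ell$. As $\lambda\to\infty$, $\lambda Z(\lambda)$ tends to the positive definite matrix with entries $(\chi^r,\mathcal D\chi^s)$. By continuity, $Z(\lambda)$ is singular for some $\lambda>0$.

A null vector gives an invariant circulation $\chi\ne0$ such that $\varphi=(\lambda I+\mathcal L)^{-1}\mathcal D\chi$ is nonzero and orthogonal to all invariant circulations. Being invariant itself, $\varphi$ is orthogonal to all circulations, so it is a gradient. This proves (17), and $\Lambda$ has the eigenvalue $-\lambda<0$.

### E.3 Non-Convergence

Avoidance of unstable equilibria goes back to Pemantle (1990) and Brandière and Duflo (1996). We adapt the backward summation idea of the latter to our noise and step sizes.

Let $Q=-I-\alpha\Lambda$, acting on functions of $\nu$-mean zero. For all large $\alpha$, $Q$ has no eigenvalue on the imaginary axis, and it has the eigenvalue $\sigma=\alpha\lambda-1>0$. Choose a real $f\ne0$ with $\Lambda^*f=-\lambda f$.

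Let $\varsigma^2=\langle f,\Sigma f\rangle$ be the asymptotic variance of $f$ under the base edge chain. Then $\varsigma^2>0$. Otherwise $M^*f=BA^{-*}f=0$, contradicting $\langle f,Mf\rangle=\langle f,\Lambda f\rangle=-\lambda\|f\|^2$.

Let $E=\{x_n\to\nu\}$ and $y_n=x_n/\nu-1$. Apply the Poisson decomposition of Appendix B.1 to the edge chain, and project it onto nodes. On $E$, the adapted sequence $Y_n=y_n+\gamma_ng_n$ tends to zero and satisfies

$$Y_n=(I+\gamma_nQ)Y_{n-1}+\gamma_n(\xi_n+r_n),\qquad r_n=O(\gamma_n+\|Y_{n-1}\|^2).$$

Starting from a large fixed index, solve this forward on the stable subspace of $Q$. On the unstable subspace, solve it backward from infinity, which is valid because $Y$ is bounded. The resulting weights satisfy $\|W_{nk}\|\le C\gamma_ke^{-r|t_n-t_k|}$ for some $r>0$.

Since $a<1$, these weights obey (12). The proofs of parts 2 and 3 of Lemma B.1 give $Y_n=\tilde O(\gamma_n^{1/2})$ on $E$. Hence $r_n=\tilde O(\gamma_n)$ there.

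The backward solution in the direction $f$ now shows that, almost surely on $E$,

$$\zeta_n+N_n\to0,\qquad\zeta_n=\gamma_n^{-1/2}\langle f,Y_n\rangle,\qquad N_n=\sum_{k>n}\omega_{nk}\langle f,\xi_k\rangle,\tag{18}$$

where $\omega_{nk}=\gamma_n^{-1/2}\gamma_k\prod_{l=n+1}^k(1+\sigma\gamma_l)^{-1}$.

These weights decrease in $k$, their maximum tends to zero, and $\sum_{k>n}\omega_{nk}^2\to1/(2\sigma)$. Thus $N_n$ has uniformly bounded fourth moments, and $\mathbb E[N_n\mid\mathcal F_n]=0$. Its predictable variation is uniformly bounded. By the averaging argument in part 4 of Lemma B.1, that variation tends to $\varsigma^2/(2\sigma)$ in probability on $E$.

Choose $E_n\in\mathcal F_n$ with $\mathbb P(E_n\triangle E)\to0$. Conditioning on $\mathcal F_n$ gives

$$\mathbb E[\mathbf 1_EN_n^2]=\mathbb E[\mathbf 1_{E_n}N_n^2]+o(1)\longrightarrow\frac{\varsigma^2}{2\sigma}\,\mathbb P(E).\tag{19}$$

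On the other hand, $\zeta_n$ is $\mathcal F_n$-measurable, so $\mathbb E[\mathbf 1_{E_n}N_n\tanh\zeta_n]=0$. By (18), $\mathbb E[\mathbf 1_EN_n\tanh N_n]\to0$. Hence $\mathbf 1_EN_n\to0$ in probability, and also in $L^2$ by the fourth moment bound. Comparing with (19) gives $\mathbb P(E)=0$.

Finally, for the stated quadratic loss with $b=a$, the iterates $\theta_n$ obey the same recursion as $x_n$. So $\theta_n-x_n\to0$, and $\mathbb P(\theta_n\to\nu)=0$. ∎
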